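# Learning log-concave products of arbitrary experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate, up to logarithmic factors, for estimating a log-concave density on $\mathbb R^d$ that is a product of $m$ experts, each acting on an unknown $r$-dimensional projection. The experts need not be smooth or log-concave, the projections may be overcomplete and arbitrarily close to parallel, and the support is unknown. The rate is that of log-concave estimation in dimension $r$. It equals $n^{-2/(r+4)}$ in $L^1$, and in squared Hellinger distance it equals $n^{-4/5}$ for $r=1$ and $n^{-2/(r+1)}$ for $r\ge2$. We also show that, for fixed $r$, the class can be learned from a number of samples polynomial in $d$, $m$ and the inverse accuracy, whereas general log-concave densities require exponentially many in $d$. Both proofs bound the entropy of the product directly, since its factors can cancel one another to an unbounded extent.

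## 1 Introduction

A classical way to model a high-dimensional distribution is to multiply functions of low-dimensional projections:
$$p(x)=\prod_{j=1}^m\psi_j(A_jx),\qquad A_j\in\mathbb R^{r\times d}. \tag{1}$$
We call the $A_j$ *filters* and the $\psi_j$ *experts*. This form underlies projection pursuit density estimation (Friedman et al., 1984), independent component analysis, and filter-based energy models (Zhu et al., 1998; Hinton, 2002). Every unknown function in (1) has only $r$ arguments, which suggests that estimation should be as easy as in dimension $r$.

Some regularity is needed to make this precise, and existing guarantees place it on the individual experts. The data, however, reveal only their product. A very regular density can have enormous, irregular factors that nearly cancel. This paper asks whether regularity of the *product* is enough. We study the question for log-concavity, a standard shape constraint that by itself suffers from the curse of dimensionality.

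We show that it is enough, in two senses. For fixed $m$, log-concave densities of the form (1) can be estimated at the $r$-dimensional log-concave rate, up to logarithms, uniformly over all filters and experts. When $m$ and $d$ grow, polynomially many samples suffice. To our knowledge, the best guarantees previously available for this class were those for unrestricted log-concave densities on $\mathbb R^d$.

## 2 Background and Related Work

We first recall what log-concavity achieves alone. We then review structured models and the relevant facts about ridge functions.

### 2.1 Log-Concave Density Estimation

Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Up to logarithms, the minimax $h^2$ risk for log-concave densities on $\mathbb R^d$ is $n^{-4/5}$ for $d=1$ and $n^{-2/(d+1)}$ for $d\ge2$ (Kim and Samworth, 2016; Kur et al., 2019). Improving on Diakonikolas et al. (2017), Kur et al. also identified the $L^1$ rate $n^{-2/(d+4)}$, and they showed that constant accuracy requires $2^{\Omega(d)}$ samples. The entropy bounds in this literature build on Bronshtein (1976) and Gao and Wellner (2017). We follow their scheme of dividing a convex domain into pieces and giving each piece its own accuracy.

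### 2.2 Structured Models

Low-dimensional rates for ridge models are known when each component is assumed smooth (Chen, 1991; Samarov and Tsybakov, 2004; Baraud and Birgé, 2014). Under shape constraints on the components, consistency was proved by Samworth and Yuan (2012) for independent components and by Chen and Samworth (2016) for additive index regression.

Markov random fields correspond to coordinate filters. Kubjas et al. (2022) study maximum likelihood with log-concave clique potentials and prove consistency for disjoint unions of cliques. They point out that a log-concave density can factorize over a graph without having log-concave factors. For positive Lipschitz Markov densities on a cube, Vandermeulen et al. (2024) pass regularity from the density to its potentials through the Hammersley–Clifford formula, and obtain rates governed by clique size. That formula reconstructs a function from its restrictions to slices through an anchor point. Our proofs also work with slices, but general filters and supports admit no such direct formula.

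### 2.3 Ridge Functions

The logarithm of (1) is a sum of ridge functions. Such a sum is annihilated by taking one difference along each $\ker A_j$, a standard tool of the subject (Diaconis and Shahshahani, 1984; Pinkus, 2015). Buhmann and Pinkus (1999) showed that, for $r=1$ and under mild conditions, smoothness of the sum implies smoothness of the terms. A minimax bound would need a version that is uniform over directions, and the next section shows that none exists.

## 3 Removing Assumptions on the Experts

For $0<\alpha<1$, consider the density proportional to $e^{-F_\alpha}$ on $[-1,1]^2$, where
$$F_\alpha(x,y)=x^2+y^2+\frac{\sin(x+\alpha y)-\sin x}{2\alpha}.$$
The Hessian of the last term has entries of size at most $1/2$, so $I\preceq\nabla^2F_\alpha\preceq3I$ for every $\alpha$. Now write $F_\alpha=\varphi_1(x)+\varphi_2(y)+\varphi_3(x+\alpha y)$. Applying $\partial_x\partial_y$ forces $\varphi_3''(u)=-\sin(u)/(2\alpha)$. The third expert is therefore not log-concave, and its curvature is unbounded as $\alpha\to0$, although the density stays uniformly regular.

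We accordingly prescribe no bounds on the experts. For a log-concave density $p$, let $\Omega$ be the interior of $\{p>0\}$ and let $F=-\log p$ on $\Omega$.

**Definition 3.1.** The class $\mathcal P(d,m,r)$ consists of the log-concave densities on $\mathbb R^d$ for which there are rank-$r$ matrices $A_1,\dots,A_m\in\mathbb R^{r\times d}$, with kernels $W_1,\dots,W_m$, such that:

- **(P1)** $\Omega=\bigcap_j(\Omega+W_j)$.
- **(P2)** Every point of $\Omega$ has a neighborhood on which $F(x)=\sum_j\varphi_j(A_jx)$ almost everywhere, for some bounded Borel functions $\varphi_j$.

This class contains every log-concave density of the form (1) whose experts are Borel and locally bounded on $A_j\Omega$ (Lemma A.1). It is invariant under invertible affine maps. Integrability forces $\bigcap_jW_j=\{0\}$, so we assume $r\le d\le mr$ throughout.

## 4 Density Estimation with Arbitrary Experts

We present two guarantees. The first has the optimal exponent in the sample size, and the second has polynomial dependence on the size of the model. Proofs are in the appendices.

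### 4.1 Covering the product directly

Our estimators standardize the data with half of the sample. They use the other half to select a density from a finite cover. The difficulty is to find a small cover.

Let $g$ be the difference of two log-densities with the same filters, and write $\Delta_wg(x)=g(x+w)-g(x)$. Then $\Delta_{w_1}\cdots\Delta_{w_m}g=0$ for $w_j\in W_j$. Hence $\Delta_{w_2}\cdots\Delta_{w_m}g$ is constant along $W_1$, and it is small everywhere once it is small on an $r$-dimensional slice. In that case $\Delta_{w_3}\cdots\Delta_{w_m}g$ is nearly constant along $W_2$, and we can repeat until we reach $g$ itself. No step isolates an expert or divides by an angle between filters.

### 4.2 Main result

Let $\rho_1(n)=n^{-4/5}$ and $\rho_r(n)=n^{-2/(r+1)}$ for $r\ge2$.

**Theorem 4.1.** *There are $c,C>0$, depending only on $m$ and $r$, such that for all $n\ge C$,*
$$c\,n^{-2/(r+4)}\le\inf_{\hat p}\sup_{p\in\mathcal P(d,m,r)}\mathbb E\|\hat p-p\|_1\le n^{-2/(r+4)}(\log n)^C,$$
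$$c\,\rho_r(n)\le\inf_{\hat p}\sup_{p\in\mathcal P(d,m,r)}\mathbb E\,h^2(\hat p,p)\le\rho_r(n)(\log n)^C.$$
*The infima are over estimators based on $n$ i.i.d. samples from $p$.*

The argument of Section 4.1 handles any ellipsoid on a dilate of which $F$ is bounded. Near the boundary of the support, a general log-concave density needs too many such ellipsoids. The main geometric step, Proposition B.5, shows that for a product of experts their number and volumes obey the bound for an $r$-dimensional convex body.

### 4.3 An estimator with polynomial sample complexity

Theorem 4.1 is informative when $m$ is fixed, since the power of the logarithm depends on $m$. The next result covers growing models.

**Theorem 4.2.** *There is a constant $C_r$, depending only on $r$, with the following property. If $0<\varepsilon<1/2$ and*
$$n\ge C_r\,m^{2r+3}d^{3r/2}\,\varepsilon^{-(r+2)}\log^{3r+1}(2m/\varepsilon),$$
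*then some estimator satisfies $\mathbb E\|\hat p-p\|_1\le\varepsilon$ for every $p\in\mathcal P(d,m,r)$.*

The $m$ steps of Section 4.1 can amplify errors exponentially. We therefore smooth $F$ until its Taylor polynomials describe it to exponential precision, and show that polynomially many bits encode the Taylor polynomials that are needed.

### 4.4 Consequences

**Projection pursuit.** A Gaussian density is a product of $d$ univariate experts. The model of Friedman et al. (1984), with a Gaussian base and $k$ ridge factors, thus has $r=1$ and $m=d+k$. Its log-concave members can be estimated at the univariate rate $n^{-4/5}$ in $h^2$, up to logarithms, and learned from polynomially many samples in $d$ and $k$.

**Dependent components.** The theorems also apply to linear mixtures of dependent sources, which generalize the tree-dependent models of Bach and Jordan (2003).

**Corollary 4.3.** *Let $X=HZ+b$ with $H$ invertible. Suppose $Z$ has a log-concave density that is pairwise Markov to a graph with at most $m$ maximal cliques, each of size at most $r$. Then the density of $X$ belongs to $\mathcal P(d,m,r)$. Both upper bounds therefore hold with $H$, $b$ and the graph unknown.*

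**Convex index regression.** Suppose $f(x)=\sum_j\varphi_j(A_jx)$ is convex and bounded by $1$ on the ball of radius $2$. Observe it in standard Gaussian noise at $n$ points of the unit ball. Least squares over the cover in Lemma B.2 has mean squared error $n^{-4/(r+4)}$ at those points, up to logarithms. Only the sum has to be convex.

## 5 Conclusion

Log-concavity of a product of experts is enough to reduce its effective dimension to the rank of its filters. No separation between filters and no quantitative regularity of the experts is needed.

Our results are statistical, and the estimators search over exponentially large covers. We also obtain the optimal exponent and the polynomial dependence on $m$ from separate bounds. Whether a single bound can have both remains open.

## A Notation and Preliminaries

We write $B$ for the closed Euclidean unit ball and $|S|$ for volume. A convex body is compact and convex with nonempty interior. Ellipsoids denoted $E$ are centered at the origin. The *vertices* of $\Delta_{w_1}\cdots\Delta_{w_k}f(x)$ are the points $x+\sum_{i\in I}w_i$ with $I\subseteq\{1,\dots,k\}$. We may take each $A_j$ to have orthonormal rows.

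Let $\mathcal P^\circ$ be the set of densities in $\mathcal P(d,m,r)$ whose mean $\mu$ and covariance $\Sigma$ satisfy $\|\mu\|\le1$ and $I/2\preceq\Sigma\preceq2I$.

### A.1 Known results

**(F1)** Convex $4$-Lipschitz functions from the unit ball of $\mathbb R^r$ to $[-1,1]$ have a sup-norm $\delta$-cover of log-cardinality at most $C_r\delta^{-r/2}$ (Bronshtein, 1976).

**(F2)** Let $Y\subset\mathbb R^r$ be a convex body of volume $1$, and let $\mathsf M(y)=(Y-y)\cap(y-Y)$ be its centered Macbeath region at $y$. Then $|\{y\in Y:|\mathsf M(y)|\le v\}|\le C_rv^{2/(r+1)}$ for $v>0$ (Bárány and Larman, 1988; the case $r=1$ is immediate).

**(F3)** An isotropic log-concave density on $\mathbb R^d$ is at least $2^{-8d}$ on $B/9$ and at most $2^{8d}d^{d/2}$ everywhere. It gives mass at most $e^{1-u}$ to $\{\|x\|>u\sqrt d\}$ (Lovász and Vempala, 2007, Section 5).

**(F4)** A polynomial $P$ of degree at most $k$ satisfies $\sup\|\nabla P\|\le(k^2/s)\sup|P|$ on any ball of radius $s$ (Kellogg, 1928).

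**(F5)** Any $N$ real polynomials of degree at most $k$ in $D$ variables take at most $(50kN)^D$ sign patterns in $\{-,0,+\}^N$ (Matoušek, 2002, Theorem 6.2.1).

**(F6)** Given densities $q_1,\dots,q_N$ and $n$ samples from any density $p$, there is a selection rule with $L^1$ risk at most $C(\min_i\|q_i-p\|_1+\sqrt{\log(2N)/n})$ (Devroye and Lugosi, 2001). There is also one with $h^2$ risk at most $C(\min_ih^2(q_i,p)+\log(2N)/n)$ (Birgé, 2006). Here $C$ is absolute.

### A.2 Preliminary results

**Lemma A.1.** *Let a log-concave density satisfy (1) almost everywhere, with rank-$r$ filters and Borel experts $\psi_j:\mathbb R^r\to[0,\infty)$ that are locally bounded on $A_j\Omega$. Then it belongs to $\mathcal P(d,m,r)$.*

*Proof.* On a closed ball in $\Omega$, the product is bounded below by a positive constant and every factor is bounded above. Each factor is then bounded below by a positive constant almost everywhere on the ball, which gives (P2).

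By Fubini's theorem, $\psi_j\circ A_j>0$ almost everywhere on $\Omega+W_j$. Thus $p>0$ almost everywhere on the open set $\bigcap_j(\Omega+W_j)$. This set lies in the interior of $\overline\Omega$, which is $\Omega$. ∎

**Lemma A.2.** *Let $p\in\mathcal P(d,m,r)$ and $w_j\in W_j$. Let $\kappa$ be smooth and supported in $\rho B$, and put $G=F*\kappa$ on $\Omega_\rho=\{x:x+\rho B\subset\Omega\}$. Then:*

1. *$\partial_{w_1}\cdots\partial_{w_m}G=0$.*
2. *Every degree-$k$ Taylor polynomial of $G$ equals $\sum_jP_j(A_jx)$ for polynomials $P_j$ of degree at most $k$.*
3. *$\Delta_{w_1}\cdots\Delta_{w_m}F(x)=0$ whenever all vertices lie in $\Omega$.*

*Proof.* Let $Q$ be a polynomial vanishing on every $W_j^\perp$. The chain rule gives $Q(\partial)(\varphi\circ A_j)=0$ for smooth $\varphi$. By approximation the same holds for bounded Borel $\varphi$, in the sense of distributions. So (P2) gives $Q(\partial)F=0$ on $\Omega$, and hence $Q(\partial)G=0$. Taking $Q(\xi)=\prod_j\langle w_j,\xi\rangle$ proves (1).

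For (2), equip homogeneous polynomials of degree $l$ with the inner product $(Q,P)\mapsto Q(\partial)P$. Pairing $Q$ with $\langle a,\cdot\rangle^l$ gives $l!\,Q(a)$. So the degree-$l$ Taylor term of $G$ is orthogonal to every $Q$ that is orthogonal to $\{\langle a,\cdot\rangle^l:a\in\bigcup_jW_j^\perp\}$. It therefore lies in the span of that set. Translation preserves the required form.

For (3), the parallelotope spanned by the vertices is a compact subset of $\Omega$. Integrate (1) over it and let $\kappa$ run through an approximate identity. ∎

**Lemma A.3.** *For $0<\tau<1/2$, put $R=C\sqrt d\log(2d/\tau)$ and $T=Cd\log(2d/\tau)$, with $C$ a sufficiently large absolute constant. Every $p\in\mathcal P^\circ$ admits a convex body $K$ with*
$$\mu+B/13\subset K\subset\Omega\cap RB,\qquad |F|\le T\text{ on }K,\qquad\int_Kp\ge1-\tau.$$

*Proof.* By (F3), $\log p\le T$ everywhere, $F\le T$ on a neighborhood of $\mu+B/13$, and the mass outside $RB$ is at most $\tau/3$. The part of $RB$ where $p<e^{-T}$ has mass at most $e^{-T}(2R)^d\le\tau/3$. So the convex set $\{x\in\Omega\cap RB:F(x)\le T\}$ has a compact subset of mass at least $1-\tau$. Let $K$ be the convex hull of this subset and $\mu+B/13$. ∎

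**Lemma A.4.** *If $N$ densities cover $\mathcal P^\circ$ within $\varepsilon$ in $L^1$, then the minimax $L^1$ risk over $\mathcal P(d,m,r)$ is at most $C(\varepsilon+\sqrt{\log(2N)/n}+d^2/n)$. If they cover it within $\varepsilon$ in $h$, the minimax $h^2$ risk is at most $C(\varepsilon^2+\log(2N)/n+d^2/n)$. Here $C$ is absolute.*

*Proof.* Compute the empirical mean $\hat\mu$ and covariance $\hat\Sigma$ from half of the sample. In coordinates where $p$ is isotropic, log-concavity bounds all coordinate fourth moments by an absolute constant. Hence $\mathbb E(\|\hat\mu\|^2+\|\hat\Sigma-I\|_F^2)\le Cd^2/n$.

By Markov's inequality, with probability at least $1-Cd^2/n$ the map $x\mapsto\hat\Sigma^{-1/2}(x-\hat\mu)$ sends $p$ into $\mathcal P^\circ$. A change of the original coordinates alters this image only by an orthogonal map. Apply (F6) to the transformed second half and transform back. Both losses are affine invariant and at most $2$. ∎

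## B Proof of the Upper Bounds in Theorem 4.1

In this appendix, constants depend only on $m$ and $r$; recall that $d\le mr$. Put
$$\theta=\frac{r-1}{r+1},\qquad a_1=\frac r2,\qquad a_2=\max\Big\{\frac r2,\,r-1\Big\}.$$

**Theorem B.1.** *Let $t\in\{1,2\}$, $0<\varepsilon<1/4$ and $L=\log(1/\varepsilon)$. In the metric $\|p^{1/t}-q^{1/t}\|_t$, the class $\mathcal P^\circ$ has a cover by densities of radius $\varepsilon L^C$ and log-cardinality at most $\varepsilon^{-a_t}L^C$.*

The upper bounds follow from Lemma A.4, taking $\varepsilon=n^{-2/(r+4)}$ for $t=1$ and $\varepsilon=n^{-1/(2+a_2)}$ for $t=2$. We begin with the entropy on a single ball.

**Lemma B.2.** *Consider all convex $f:2B\to[-1,1]$ for which there are subspaces $W_1,\dots,W_m$ of codimension $r$ such that $\Delta_{w_1}\cdots\Delta_{w_m}f(x)=0$ whenever $w_j\in W_j$ and all vertices lie in $2B$. For $0<\eta\le1$, their restrictions to $B$ have a sup-norm $\eta$-cover of log-cardinality at most $C\eta^{-r/2}\log^C(e/\eta)$.*

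*Proof.* Each $f$ is $4$-Lipschitz on $\frac32B$. The case $r=d$ is (F1), so assume $r<d$. Fix $0<\delta<1/4$ and put $\ell=\log(1/\delta)$.

For each $f$ choose orthonormal bases of its subspaces. Rounding divides the functions into $\delta^{-C}$ groups within which corresponding basis vectors differ by at most $\delta$. Fix a group and use the subspaces $W_j$ and bases of one member. Let $\Gamma_j$ consist of the steps $\pm2^{-k}e/(2m)$, where $e$ is a basis vector of $W_j$ and $0\le k\le\lceil\log_2(1/\delta)\rceil$. Comparing with its own steps and using the Lipschitz bound, every $f$ in the group satisfies
$$|\Delta_{v_1}\cdots\Delta_{v_m}f(y)|\le C\delta\qquad(y\in B,\ v_j\in\Gamma_j). \tag{2}$$

Consider the slices $(B\cap W_j^\perp)+\sum_{i\in I}v_i$, where $1\le j\le m$, $I\subseteq\{j+1,\dots,m\}$ and $v_i\in\Gamma_i$. There are at most $C\ell^m$ of them, and each is an $r$-dimensional unit ball inside $\frac32B$. By (F1), the group splits into $\exp(C\ell^m\delta^{-r/2})$ cells whose members agree within $\delta$ on every slice.

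Let $g$ be the difference of two members of a cell. For $0\le j\le m$, define
$$N_j=\sup\{|\Delta_{v_{j+1}}\cdots\Delta_{v_m}g(y)|:y\in B,\ v_i\in\Gamma_i\}.$$
Then $N_m=\sup_B|g|$, and $N_0\le C\delta$ by (2).

For $j\ge1$, fix $u=\Delta_{v_{j+1}}\cdots\Delta_{v_m}g$ and $y\in B$. Let $y_0$ be the projection of $y$ onto $W_j^\perp$. Agreement on the slices gives $|u(y_0)|\le2^m\delta$. Move from $y_0$ toward $y$, approaching each $W_j$-coordinate monotonically by binary expansion. At most $C\ell$ steps from $\Gamma_j$ bring us within $C\delta$ of $y$. Every intermediate point has norm at most $\|y\|$, so each step changes $u$ by at most $N_{j-1}$. Since $u$ is $C$-Lipschitz on $B$,
$$N_j\le C\delta+C\ell N_{j-1}.$$
Thus $N_m\le C\ell^m\delta$. Take $\delta=c\eta/\log^m(e/\eta)$ with $c$ small. ∎

The next lemma is the standard Macbeath covering argument (Ewald et al., 1970; Bárány and Larman, 1988), in the form we need.

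**Lemma B.3.** *Let $Y\subset\mathbb R^r$ be a convex body and $0<\eta<1/2$. There are finitely many points $y_i$ and origin-symmetric convex bodies $V_i$ with*
$$y_i+4V_i\subset Y,\qquad\Big|Y\setminus\bigcup_i(y_i+V_i)\Big|\le\eta|Y|,\qquad\sum_i|V_i|^\theta\le C\log(1/\eta)|Y|^\theta.$$

*Proof.* Scale so that $|Y|=1$. If $z=y+a/9$ with $a\in\mathsf M(y)$, then
$$\tfrac89\mathsf M(y)\subset\mathsf M(z)\subset\tfrac{10}9\mathsf M(y). \tag{3}$$
The first inclusion follows from convexity and symmetry of $\mathsf M(y)$. The second follows from $y\pm\frac9{10}b=\frac9{10}(z\pm b)+\frac1{10}(y-a)\in Y$ for $b\in\mathsf M(z)$.

By (F2), the points with $|\mathsf M(y)|<v_0:=c\eta^{(r+1)/2}$ have volume at most $\eta$. Among the other points, choose a maximal family for which the sets $y_i+\mathsf M(y_i)/9$ are disjoint. This family is finite. Put $V_i=\mathsf M(y_i)/4$.

If $|\mathsf M(y)|\ge v_0$, then $y+\mathsf M(y)/9$ meets some $y_i+\mathsf M(y_i)/9$. By (3), $\mathsf M(y)\subset\frac54\mathsf M(y_i)$. Hence $y-y_i\in\frac19(1+\frac54)\mathsf M(y_i)=V_i$.

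If $v\le|\mathsf M(y_i)|<2v$, then (3) places $y_i+\mathsf M(y_i)/9$ inside $\{z:|\mathsf M(z)|\le Cv\}$. By disjointness and (F2), there are at most $Cv^{2/(r+1)-1}=Cv^{-\theta}$ such indices. Sum over dyadic $v\in[v_0,1]$. ∎

We now lift this covering along one subspace.

**Lemma B.4.** *Let $D\subset\mathbb R^d$ be a convex body, $W$ a subspace of codimension $r$, and $0<\eta<1/2$. There are finitely many points $x_k\in D$ and ellipsoids $E_k$ such that:*

1. *The sets $x_k+E_k$ cover $D$ up to volume $\eta|D|$.*
2. *$\sum_k|E_k|^\theta\le C\log(1/\eta)|D|^\theta$.*
3. *$3E_k\subset D-D$.*
4. *For each $z\in x_k+3E_k$ there is $w\in W$ with $z+w+E_k\subset D$.*

*Proof.* The statement is affine invariant, so by John's theorem we may assume $B\subset D\subset dB$. Let $\pi$ be the orthogonal projection onto $W^\perp$. The volumes of $D$ and $\pi D$ are of constant order, and the fibers of $D$ have bounded $(d-r)$-dimensional volume.

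Apply Lemma B.3 to $\pi D$ with parameter $c\eta$. Then the sets $D\cap\pi^{-1}(y_i+V_i)$ cover $D$ up to volume $\eta|D|$. Fix $i$ and let $D_i=D\cap\pi^{-1}(y_i+4V_i)$. John's theorem gives
$$z_0+E\subset D_i\subset z_0+dE.$$
In particular $|E|\le C|V_i|$, $\pi E\subset4V_i$ and $2E\subset D-D$. Cover $D\cap\pi^{-1}(y_i+V_i)$ by at most $C$ translates of $E/12$ centered in that set. Doing so for every $i$ gives (1), (2) and (3).

For (4), let $z\in x_k+E/4$. Then $\pi z\in y_i+2V_i$, while $\pi z_0\in y_i+4V_i$. Therefore
$$y':=\tfrac43\big(\pi z-\tfrac14\pi z_0\big)\in y_i+4V_i\subset\pi D.$$
Choose $z'\in D$ with $\pi z'=y'$ and put $z''=\frac14z_0+\frac34z'$. Then $z''-z\in W$, and $z''+E/4\subset D$ by convexity. ∎

**Proposition B.5.** *Let $p\in\mathcal P(d,m,r)$, let $K\subset\Omega$ be a convex body on which $|F|\le T$, and let $0<\eta<1/2$. There are finitely many ellipsoids $x_i+E_i$, with $x_i\in K$ and $E_i\subset K-K$, that cover $K$ up to volume $\eta|K|$ and satisfy*
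$$x_i+3E_i\subset\Omega,\qquad|F|\le CT\text{ on }x_i+3E_i,\qquad\sum_i|E_i|^\theta\le C\log^m(1/\eta)|K|^\theta.$$

*Proof.* We build a tree of depth $m$ whose nodes carry convex sets $D\subset U$. The root has $D=K$ and $U=\mathbb R^d$. At a node of depth $j-1$, apply Lemma B.4 to $D$ and $W_j$ with parameter $\eta'=c\eta^2$. Each resulting pair $(x,E)$ defines a child with
$$D'=D\cap(x+E),\qquad U'=x+3E.$$
The set $D'$ is a convex body because $x\in D$. Also $U'\subset U$. This is trivial below the root. Otherwise, if the parent has ellipsoid $x_0+E_0$, part (3) of the lemma gives $U'\subset D+(D-D)\subset x_0+3E_0$.

*Volumes.* Since $|D'|\le|E|$, iterating part (2) gives
$$\sum_{\text{depth }j}|E|^\theta\le(C\log(1/\eta'))^j|K|^\theta.$$
Because $|D|\le|D|^\theta|K|^{1-\theta}$, we also have $\sum_{\text{depth }j}|D|\le(C\log(1/\eta'))^j|K|$. The total volume left uncovered is thus at most $C\eta'\log^m(1/\eta')|K|\le\eta|K|$ for small $c$.

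*Support.* By part (4), a node of depth $j$ has $U\subset K+W_j$. By nesting and (P1), every leaf has $U\subset\Omega$.

*The bound on $F$.* We claim that at every node of depth $j$,
$$|\Delta_{w_{j+1}}\cdots\Delta_{w_m}F(z)|\le C_jT \tag{4}$$
whenever $w_i\in W_i$ and all vertices lie in $\Omega\cap U$. Lemma A.2 gives this for $j=0$ with $C_0=0$.

Consider a child $(D',U')$ of depth $j$, with ellipsoid $x+E$ and parent $(D,U)$. Take a difference as in (4) with vertices in $\Omega\cap U'$. Each $w_i$ lies in $6E$. Splitting each into $6m$ equal steps expresses the difference as a sum of $(6m)^{m-j}$ smaller differences. By convexity, their vertices remain in $\Omega\cap U'$.

A smaller difference based at $z'$ has all its vertices in $z'+E$. By part (4), some $w\in W_j$ translates these vertices into $D\subset K\cap U$. The translated difference is at most $2^mT$ in absolute value. By (4) at the parent, with $w_j=w$, translation changes its value by at most $C_{j-1}T$. This proves (4) with $C_j=(6m)^m(2^m+C_{j-1})$.

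At depth $m$, (4) says that $|F|\le C_mT$ on $U$. The ellipsoids at the leaves have all the required properties. ∎

*Proof of Theorem B.1.* By (F3), densities in $\mathcal P^\circ$ are bounded by $C$. Apply Lemma A.3 with $\tau=\varepsilon^2$ and then Proposition B.5 with $\eta=\varepsilon^2$. We obtain ellipsoids with $\sum_i|E_i|^\theta\le L^C$ that miss mass at most $\varepsilon^2L^C$.

Discard those of volume below $v=\varepsilon^{t(r+1)/2}$. Their total volume is at most $v^{1-\theta}L^C=\varepsilon^tL^C$.

Each remaining ellipsoid lies in the ball of radius $CL$ and has all semi-axes at least $\varepsilon^C$. Enlarge it by a factor $5/4$ and round its center and defining matrix. This replaces it by a member of a fixed list of $\varepsilon^{-C}$ ellipsoids. With fine enough rounding, the replacement contains the original, and its double lies in the triple of the original. Keep the notation $x_i+E_i$ for the replacements. Now
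$$v\le|E_i|\le L^C,\qquad\sum_i|E_i|^\theta\le L^C,\qquad|F|\le CL\text{ on }x_i+2E_i\subset\Omega.$$

Set $\eta_i=\varepsilon|E_i|^{-2/(t(r+1))}$, which lies in $[\varepsilon L^{-C},1]$. By Lemmas A.2 and B.2 and an affine change of variables, $F$ is within $\eta_i$ on $x_i+E_i$ of a function $\tilde F_i$ from a family of log-cardinality at most $\eta_i^{-r/2}L^C$. This family depends only on the ellipsoid.

Put $q(x)=e^{-\tilde F_i(x)}$ for the first ellipsoid containing $x$, and $q(x)=0$ if there is none. Since $p\le C$ and $\eta_i\le1$,
$$\int|p^{1/t}-q^{1/t}|^t\le\varepsilon^tL^C+C\sum_i|E_i|\eta_i^t=\varepsilon^tL^C+C\varepsilon^t\sum_i|E_i|^\theta\le\varepsilon^tL^{C'}.$$

It remains to count the possible $q$. We have
$$\sum_i\eta_i^{-r/2}=\varepsilon^{-r/2}\sum_i|E_i|^{r/(t(r+1))}\le\varepsilon^{-a_t}L^C. \tag{5}$$
Indeed, if $t=1$ or $r\le2$, the exponent of $|E_i|$ is at least $\theta$. Otherwise $v=\varepsilon^{r+1}$ and $|E_i|^{r/(2(r+1))-\theta}\le\varepsilon^{1-r/2}$.

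As $\eta_i\le1$, (5) also bounds the number of ellipsoids, and each is specified by $CL$ bits. So the ellipsoids and the $\tilde F_i$ together have at most $\exp(\varepsilon^{-a_t}L^C)$ possibilities. Replacing each $q$ by one density that produces it at most doubles the radius. ∎

## C Proof of Theorem 4.2

In this appendix, constants depend only on $r$.

**Theorem C.1.** *Let $0<\varepsilon<1/2$ and $L=\log(2m/\varepsilon)$. The class $\mathcal P^\circ$ can be partitioned into at most*
$$\exp\big(Cm^{2r+3}d^{3r/2}\varepsilon^{-r}L^{3r+1}\big)$$
*cells of $L^1$ diameter at most $10\varepsilon$.*

Theorem 4.2 follows from Lemma A.4 after rescaling $\varepsilon$. We first count ridge polynomials without bounding their coefficients. Sign patterns were used for this purpose by Maiorov (1999).

**Lemma C.2.** *Fix a ball of radius $s$, an integer $M\ge m$, and $T>0$. Consider all polynomials $\sum_{j\le m}P_j(A_jx)$ with $\deg P_j<M$ and arbitrary $A_j\in\mathbb R^{r\times d}$ that are bounded by $2T$ on the ball. They can be partitioned into $\exp(CmM^r(M+d\log(2M)))$ cells of sup-norm diameter at most $2^{-M}T$ on the ball.*

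*Proof.* The filters and coefficients make up $D\le m(dr+M^r)\le CmM^r$ real parameters. The value at a fixed point is a polynomial of degree at most $M$ in these parameters.

Take a net of the ball with mesh $s/(2M^2)$ and at most $(5M^2)^d$ points. At each net point, compare the value with every multiple of $2^{-M-1}T$ in $[-2T,2T]$. By (F5), the number of resulting sign patterns obeys the stated bound. Two polynomials with the same pattern differ by at most $2^{-M-1}T$ on the net. By (F4), their distance on the ball is at most twice their distance on the net. ∎

*Proof of Theorem C.1.* Take $R$, $T$ and $K$ from Lemma A.3 with $\tau=\varepsilon$. Put
$$\delta=\frac\varepsilon T,\qquad\rho=\frac\delta{40},\qquad s=\frac{\rho}{12(m+d)},\qquad M=\lceil C_1mL\rceil,\qquad\gamma=2^{-M}.$$
These numbers do not depend on $p$. Since $\log(2RM^2/s)\le CL+2\log C_1$, we can fix $C_1$ so that $M>m$ and
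$$2R\gamma\le s/2,\qquad4mT\gamma\,(2RM^2/s)^m\le\varepsilon. \tag{6}$$

**Step 1: Smoothing.** Let $\kappa_0$ be the uniform density on $B/2$ convolved with a smooth even density supported in $B/2$. The surface-to-volume ratio of $B/2$ gives $\|\partial_v\kappa_0\|_1\le2d$ for $\|v\|\le1$. Rescale $\kappa_0$ to radius $\rho/M$, and let $\kappa$ be the $M$-fold convolution of the result. Define
$$G=F*\kappa,\qquad S=\delta\mu+(1-\delta)K.$$
Then $S+3\rho B\subset K$. Placing each derivative on a different convolution factor gives
$$|\partial_{v_1}\cdots\partial_{v_k}G|\le T(2dM/\rho)^k\quad\text{on }S+2\rho B\qquad(k\le M,\ \|v_i\|\le1). \tag{7}$$

By Jensen's inequality, $e^{-G}\le p$ throughout $\Omega_\rho$. In the other direction, let $x=\delta\mu+(1-\delta)y$ with $y\in K$, and let $\|u\|\le\rho$. Convexity gives
$$F(x+u)\le(1-\delta)F(y)+\delta F(\mu+u/\delta)\le F(y)+2\varepsilon.$$
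Hence $G(x)\le F(y)+2\varepsilon$, and since $T\ge d$,
$$\int_Se^{-G}\ge(1-\delta)^de^{-2\varepsilon}\int_Kp\ge1-4\varepsilon. \tag{8}$$

**Step 2: Encoding.** For $0\le j\le m$, let $S_j=S+2(m-j)sB$. These convex sets decrease from $S_0\subset S+\rho B$ to $S_m=S$.

For $j\ge1$, choose an $s/4$-net of $A_jS_j$ with at most $(CR/s)^r$ points. Lift these points to $S_j$ and round them to the lattice $(s/(4\sqrt d))\mathbb Z^d$. Call the resulting set $Z_j$. It has two properties:
$$z+sB\subset S_{j-1}\ \text{ for }z\in Z_j,\qquad\min_{z\in Z_j}\|A_j(x-z)\|\le s/2\ \text{ for }x\in S_j. \tag{9}$$

Let $P_z$ be the Taylor polynomial of $G$ of degree $M-1$ at $z\in Z_j$. We have $M!\ge(M/e)^M$ and $2eds/\rho<1/2$. So for $k\le m$ and $\|v_i\|\le1$, Taylor's theorem and (7) give
$$|\partial_{v_1}\cdots\partial_{v_k}(G-P_z)|\le T\Big(\frac{2dM}\rho\Big)^M\frac{s^{M-k}}{(M-k)!}\le T\gamma\,(M/s)^k\quad\text{on }z+sB. \tag{10}$$
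In particular $|P_z|\le2T$ on that ball. By Lemma A.2, Lemma C.2 applies to $P_z$.

The *code* of $p$ consists of:

- the filters, rounded so that equal codes imply $\|A_j-A_j'\|_{\mathrm{op}}\le\gamma$;
- the sets $Z_1,\dots,Z_m$;
- the cell of Lemma C.2 containing each $P_z$.

The filters cost $CmM^2$ bits. Each point $z$ costs $CdL$ bits, and its cell costs $CmM^{r+1}$ bits. Since $R/s\le Cmd^{3/2}L^2/\varepsilon$, the total is at most
$$Cm(R/s)^r\cdot mM^{r+1}\le Cm^{2r+3}d^{3r/2}\varepsilon^{-r}L^{3r+1}.$$

**Step 3: Equal codes give close densities.** Let $p$ and $p'$ have the same code, and mark the objects belonging to $p'$ with primes. For $x\in S_j$, take a minimizing $z\in Z_j$ in (9) and set $y=z+A_j'^{\top}A_j'(x-z)$. Because $\|x-z\|\le2R$, (6) gives
$$y\in z+sB,\qquad x-y\in W_j'. \tag{11}$$

We first check that $G'$ is defined on $S_0$. Since $Z_j=Z_j'$, the point $y$ lies in $S_0'$, so $y+2\rho B\subset K'\subset\Omega'$. Thus $S+2\rho B\subset\Omega'+W_j'$ for every $j$. By (P1), $S+2\rho B\subset\Omega'$, and so $S_0\subset\Omega'_\rho$.

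Let $g=G-G'$, and define
$$N_j=\sup\{|\partial_{v_{j+1}}\cdots\partial_{v_m}g(x)|:x\in S_j,\ v_i\in W_i',\ \|v_i\|\le1\}.$$
For $j=0$, the derivative of $G'$ vanishes by Lemma A.2. Each $v_i$ is within $\gamma$ of its projection onto $W_i$, and the derivative of $G$ along these projections also vanishes. Multilinearity and (7) therefore give
$$N_0\le m\gamma T(2dM/\rho)^m\le m\gamma T(M^2/s)^m.$$

For $j\ge1$ and $x\in S_j$, take $y$ and $z$ as in (11). Write $g=(G-P_z)+(P_z-P_z')+(P_z'-G')$. By (10) and (F4), every derivative of $g$ of order at most $m$, along vectors of norm at most $1$, is bounded at $y$ by $3T\gamma(M^2/s)^m$. The segment from $y$ to $x$ lies in $S_{j-1}$, is parallel to $W_j'$, and has length at most $2R$. Integrating along it gives
$$N_j\le3T\gamma(M^2/s)^m+2RN_{j-1}.$$
Iterating and using (6),
$$\sup_S|G-G'|=N_m\le4mT\gamma(2RM^2/s)^m\le\varepsilon.$$

On $S$ we now have $p\ge e^{-G}$ and $p'\ge e^{-G'}\ge e^{-\varepsilon}e^{-G}$. By (8), $\int\min(p,p')\ge1-5\varepsilon$, so $\|p-p'\|_1\le10\varepsilon$. ∎

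## D Proof of Corollary 4.3

By affine invariance it suffices to treat the density $p$ of $Z$. Enlarge each maximal clique to a set of $r$ coordinates, and let the $A_j$ be the corresponding coordinate projections, repeated if necessary.

On a closed box inside $\Omega$, the normalized restriction of $p$ is positive, Lipschitz and pairwise Markov. By positivity it is globally Markov. It therefore factors over the maximal cliques with Lipschitz potentials bounded away from zero (Vandermeulen et al., 2024, Proposition A.1). This proves (P2).

For nonadjacent vertices $u,v$, conditional independence gives
$$p(x)\,p(x+\alpha e_u+\beta e_v)=p(x+\alpha e_u)\,p(x+\beta e_v) \tag{12}$$
for almost every $(x,\alpha,\beta)$. By continuity, (12) holds whenever none of the four points lies on $\partial\Omega$.

Let $z\in\partial\Omega$ have a unique outer unit normal $\nu$. Suppose $\nu_u\nu_v\ne0$ for some nonadjacent $u,v$. Put $a=e_u/\nu_u$, $b=e_v/\nu_v$ and $x=z-\frac32\tau a$. For small $\tau>0$, the points $x$, $x+\tau a$ and $x+\tau b$ lie in $\Omega$, while $x+\tau a+\tau b\notin\overline\Omega$. This contradicts (12). So $\nu$ is supported on a clique and is orthogonal to some $W_j$.

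A full-dimensional closed convex set is the intersection of its supporting half-spaces at points with a unique normal (Rockafellar, 1970, Theorem 18.8). Each such half-space for $\overline\Omega$ contains some $\Omega+W_j$. The open set $\bigcap_j(\Omega+W_j)$ thus lies in $\overline\Omega$, and hence in $\Omega$. This proves (P1). ∎

## E Lower Bounds in Theorem 4.1

Let $q$ be a log-concave density on $\mathbb R^r$, and append $d-r$ independent standard Gaussian coordinates. The result is a product of $\lceil d/r\rceil\le m$ experts, so it belongs to $\mathcal P(d,m,r)$. The extra coordinates can be simulated, and marginalization increases neither loss. Both minimax risks are therefore at least those for log-concave densities on $\mathbb R^r$.

The $h^2$ risk for that problem is at least $c\rho_r(n)$ for $n\ge r+1$ (Kim and Samworth, 2016, Theorem 1).

The $L^1$ bound is also known (see Kur et al., 2019), and we recall a proof that covers all $r\ge1$. Fix a nonzero smooth function $\xi$ with integral zero and compact support in $(0,1)^r$. With $\phi$ the standard Gaussian density, consider
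$$q_\sigma(x)=\phi(x)+ck^{-2}\sum_{a\in\{0,\dots,k-1\}^r}\sigma_a\,\xi(kx-a),\qquad\sigma_a\in\{-1,1\}.$$
The perturbation is supported in $[0,1]^r$ and has $C^2$ norm $O(c)$. Since $\nabla^2\log\phi=-I$, every $q_\sigma$ is a log-concave density for small $c$. Flipping one sign changes the density on one cell, by order $k^{-(r+2)}$ in $L^1$ and by $O(k^{-(r+4)})$ in $h^2$. Assouad's lemma with $k\asymp n^{1/(r+4)}$ gives an $L^1$ risk of order at least $k^{-2}\asymp n^{-2/(r+4)}$. ∎
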